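# From Strong Data to Weak Policy: Minimizing the Q-Target Loss In Context Provably Anti-Imitates

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-target pretraining fits a history-conditioned value function to offline trajectories, and is commonly written as the minimization of a squared temporal-difference (TD) loss. We ask what the exact minimizer of this loss does. Because past rewards belong to the context, an unrestricted Q-function can defer its errors, and its total loss over $T$ rounds is bounded by a constant. Under a condition on the reward noise, every minimizer predicts the best-case return up to a constant. Its greedy policy plays the behavior policy's *least likely* actions in all but $O(\log T)$ rounds in expectation. This holds for max, log-sum-exp and softmax backups. For Bernoulli bandits with an arbitrary prior, we identify the limiting max-backup value and prove anti-imitation without the noise condition. Exactly uniform data can behave differently. We give a class of bandits on which such data yield a policy within $1+1/T$ of the Bayes-optimal return, while a vanishing change in the logging probabilities causes linear regret.

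## 1 Introduction

Supervised pretraining for in-context reinforcement learning inherits the weaknesses of the logged actions. Lin et al. (2026) therefore propose Q-Target Pretrained Transformers (QTPT), which regress a context-conditioned Q-function on sampled Bellman targets. The idealized objective in their Section 2.2 has the same parameters in the prediction and in the target. Their implementation detaches the target, and they point out that its variance need not stay constant during training.

Which policy does the displayed objective itself select? The squared TD loss is known to be biased in stochastic environments. We show that conditioning on history gives this bias a precise form, which is the opposite of behavior cloning. It appears even when the same loss, without context, recovers the optimal policy.

Our contributions are the following.

1. We prove that the minimum total loss is $O(1)$, and that every deterministic policy is greedy for a function whose loss is exponentially close to the minimum.
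2. We prove that exact minimizers are optimistic and anti-imitate, in general finite MDPs with noisy rewards and history-dependent logging.
3. For Bernoulli bandits, we determine the learned value to first order under every prior.
4. We show that uniform data can produce near-Bayes-optimal exploration despite wrong values, and that this guarantee is fragile.

### 1.1 Related Work

**Bellman residual minimization.** The inconsistency of differentiating through a sampled target goes back to Werbos (1990) and Baird (1995). Antos et al. (2008) isolate the extra variance term and correct for it. The closest descriptions of the uncorrected minimizer concern policy evaluation. Sutton and Barto (2018, Section 11.5) exhibit temporal smoothing, and Jia and Zhou (2022) relate the continuous-time loss to quadratic variation. We know of no earlier characterization of the policy selected in history-conditioned control.

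**Low loss and poor values.** Fujimoto et al. (2022) show that missing transitions permit zero empirical Bellman error with large value error. Wang and Ueda (2022) study the slow dynamics of residual gradients in deterministic problems. Our results concern global minimizers with infinite, fully supported data.

**Optimism.** Nachum et al. (2017) note that their path-consistency loss is biased under stochastic dynamics. Levine (2018) explains why exact inference in control-as-inference is risk-seeking. The constant in our Proposition 3.4 has the form of the speed of a branching random walk (Biggins, 1976), and the block argument in its proof adapts a standard device from that literature.

## 2 Model Setting

### 2.1 Preliminaries

A task is drawn from a prior $\Lambda$ and lasts $T\ge2$ rounds. There are $K\ge2$ actions, finitely many states, a fixed initial state, and finitely many reward values in $[0,1]$. We allow the last $k\ge0$ rounds to be *quiet*: actions are logged but rewards are zero. The first $N=T-k$ rounds are *paying*. The usual setting is $k=0$, and only Proposition 3.5 requires $k>0$.

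The context $x_t$ consists of the history and the current state. The behavior policy $\beta(a\mid x)$ depends on the task only through the context. We assume
$$\min_a\beta(a\mid x)=b>0\qquad\text{for every }x .$$
An action is *rare* at $x$ if its probability is $b$, and *common* otherwise. Fix $\eta>0$ such that every common action has probability at least $(1+\eta)b$. For example, in $\varepsilon$-greedy logs of a deterministic agent, the agent's own choice is the only common action.

Contexts of positive probability form a finite tree whose transition kernel is the posterior predictive distribution. All expectations include the draw of the task.

### 2.2 Objective

For an arbitrary function $Q$ of context–action pairs, let $V(x)=\Phi_x(Q(x,\cdot))$ and $V(x_{T+1})=0$. The loss is
$$\mathcal L(Q)=\mathbb E_\beta\sum_{t=1}^T\delta_t^2,\qquad \delta_t=Q(x_t,a_t)-r_t-V(x_{t+1}).\tag{1}$$
For a fixed temperature $\tau>0$, we consider the max, log-sum-exp and softmax backups
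$$\Phi_x(q)=\max_aq_a,\qquad \tau\log\sum_a\beta(a\mid x)e^{q_a/\tau},\qquad \frac{\sum_aq_ae^{q_a/\tau}}{\sum_ae^{q_a/\tau}} .$$
With the first, $\mathcal L/T$ is the population form of the QTPT objective. The second gives a KL-regularized one-step path-consistency loss. The third is the weighting used in the QTPT implementation.

Put $c=0$ for the max and $c=\tau\log(1/b)$ otherwise, and let $\bar T=(1+c)T$. Let $\nu(\cdot\mid x)$ be uniform for the softmax and equal to $\beta(\cdot\mid x)$ otherwise. Each backup is continuous, commutes with adding constants, and satisfies
$$\langle\nu,q\rangle\le\Phi_x(q)\le\max_aq_a\le\Phi_x(q)+c.\tag{2}$$

Backward induction shows that sublevel sets of $\mathcal L$ are bounded, so minimizers exist. At deployment, a greedy policy $\pi$ maximizes $Q(x,\cdot)$. We write $\mathsf{Com}(\pi)$ for the expected number of rounds in which $\pi$ plays a common action.

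**Our results hold for every minimizer and every greedy policy.** It suffices to prove them for deterministic policies, since randomized tie-breaking is a mixture of these.

### 2.3 Analysis Framework

An explicit function illustrates the mechanism. Take the max backup, $k=0$, and a deterministic policy $\sigma$. Starting from $D_1=0$, define
$$Q(x_t,a)=(T-t+1)+D_t\mathbf 1\{a=\sigma(x_t)\},\qquad D_{t+1}=D_t\mathbf 1\{a_t=\sigma(x_t)\}+1-r_t .$$
On every trajectory, $\delta_t=0$ for all $t<T$, and $\delta_T=D_{T+1}$.

This function predicts perfect rewards and records each shortfall as a debt attached to one action. The debt disappears whenever the behavior policy takes another action. It is therefore cheap to attach the debt to a rare action, which then becomes greedy.

To analyze actual minimizers of the nonconvex loss, we use the *overlap*
$$\omega_\pi(x_t)=\mathbb E_\pi\Big[\prod_{j=t}^T\beta(a_j\mid x_j)\,\Big|\,x_t\Big].$$
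This is the probability that the behavior policy agrees with $\pi$ from $x_t$ onward. Its smallest possible value is $b^{T-t+1}$. We show that once enough debt has accumulated, the greedy policy attains this value up to a polynomial factor.

## 3 Main Analysis and Results

Proposition 3.3 uses the following condition.

**Assumption 3.1 (Noisy Rewards).**

(a) In every task, state and paying round, each action pays $1$ with probability at least $p$ and has mean reward at most $\bar p<1$.

(b) We have $\kappa>b$, where $\kappa=Kbp$ for the softmax and $\kappa=p$ otherwise.

For $\varepsilon$-greedy logs and the first two backups, (b) reads $\varepsilon<Kp$. For the softmax, it reads $p>1/K$.

### 3.1 Bound on the Loss

**Proposition 3.2 (Collapse of the Loss).** In every environment and for each backup, $\min\mathcal L\le12(1+c)^2$. For every deterministic policy $\sigma$, there is a function $Q$ with
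$$\mathcal L(Q)\le\min\mathcal L+4\bar T^2(1-b)^T$$
whose unique greedy action agrees with $\sigma$ at every context that $\sigma$ reaches.

By comparison, the true optimal Q-function of a single Bernoulli bandit with means $\mu_a$ has max-backup loss $T\sum_a\beta(a)\mu_a(1-\mu_a)$ under a fixed logging distribution.

### 3.2 Anti-Imitation

**Proposition 3.3 (Anti-Imitation on Finite-Horizon MDPs).** Under Assumption 3.1, for each backup, every minimizer and its greedy policies satisfy
$$N-C\le V(x_1)\le N,\qquad \mathsf{Com}(\pi)\le k+C(1+1/\eta)\log T .$$
Here $C$ depends only on $K,b,p,\bar p,\tau$. For the max backup with $p>1/K$, it can be chosen independently of $b$.

The bound does not depend on the prior, the number of states, or which actions are good. Bandits allow us to remove Assumption 3.1. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Proposition 3.4 (Value and Policy under an Arbitrary Prior).** Consider Bernoulli bandits with the max backup and $k=0$. Fix a logging distribution $\beta$ and any prior $\Lambda$ on mean vectors $\mu\in(0,1)^K$. Define
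$$\bar s=\operatorname*{ess\,sup}_{\mu\sim\Lambda}\langle\beta,\mu\rangle,\qquad z=\max\{y\in[\bar s,1]:\mathrm{kl}(y,\bar s)\le\log(1/b)\}.$$
Then $z>\max_a\mu_a$ almost surely, and as $T\to\infty$,
$$V(x_1)/T\to z,\qquad \mathsf{Com}(\pi)/T\to0 .$$

The limiting value depends on the prior only through its support. If $a_0$ is the unique rare arm, the Bayes regret per round tends to $\mathbb E[\max_a\mu_a-\mu_{a_0}]$.

### 3.3 When Uniform Data Help

Under uniform logging every action is rare, so the preceding results do not constrain the policy.

**Proposition 3.5 (Near-Bayes-Optimality from Uniform Data).** Consider Bernoulli bandits with the max backup, uniform logging, and any prior on $[p,\bar p]^K$, where $1/K<p\le\bar p<1$. There is a constant $C_0=C_0(K,p)$ such that, if $k\ge C_0\log T$, every greedy policy of every minimizer has expected return within $1+1/T$ of the Bayes-optimal return.

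Uniform logging alone is not sufficient.

**Proposition 3.6 (Failure with a Safe Arm).** Let one arm always pay $3/4$ and let three others be Bernoulli$(1/2)$. With the max backup, uniform logging and $k=0$, every greedy policy of every minimizer has regret $\Omega(T)$.

## 4 Examples

**Context creates the failure.** Take one Bernoulli bandit with means $(0.9,0.2)$, logging probabilities $(0.9,0.1)$, and the max backup. If $Q$ depends only on the round and the action, then (1) equals a constant plus
$$\sum_{t,a}\beta(a)\big(Q_t(a)-\mu_a-\max_{a'}Q_{t+1}(a')\big)^2,$$
so its minimizer is optimal. With context, Proposition 3.3 applies.

| Method | Expected reward per round |
|---|---|
| Loss minimizer without context | $0.9$ |
| Behavior cloning | $0.83$ |
| Loss minimizer with context | $0.2+O(\log T/T)$ |

**The uniform case is fragile.** In Proposition 3.5, take $k=\lceil C_0\log T\rceil$. Choose an arm $a_0$ that is suboptimal with positive probability under a fixed prior. Log each other arm $1+\eta$ times as often as $a_0$. If $\eta T/\log T\to\infty$, Proposition 3.3 shows that the policy plays $a_0$ in all but $o(T)$ rounds in expectation. Its regret is then linear.

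## 5 Limitations

Our results concern the joint minimization of (1) over unrestricted functions, without discounting. They do not contradict the experiments of Lin et al. (2026). With detached max targets, exact backward regression recovers the Bayes-optimal Q-function.

By Proposition 3.2, exponentially small loss differences select the policy. We therefore do not claim that gradient training of a finite network finds the anti-imitating minimizer. At coarser accuracy, near-minimal loss places no restriction on the policy. For uniform data, we have not determined whether Proposition 3.5 needs the quiet rounds.

## 6 Conclusion and Future Work

A history-conditioned Q-function can use its greedy action to store past errors. Exact minimization of the TD loss then favors actions that the data rarely take. Detaching the target therefore changes the solution, even in a bandit, and held-out TD loss alone cannot certify an in-context policy. It remains open to classify the uniform case fully and to measure this effect under limited model capacity.

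## References

- A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 1976.
- S. Fujimoto, D. Meger, D. Precup, O. Nachum and S. S. Gu. Why should I trust you, Bellman? The Bellman error is a poor replacement for value error. *ICML*, 2022.
- Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *JMLR*, 2022.
- S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.
- Y. Lin, X. Xiong, X. Wang, X. Meng, M. M. Wei and T. Yao. From weak data to strong policy: Q-targets enable provable in-context reinforcement learning. arXiv:2609.30391, 2026.
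- O. Nachum, M. Norouzi, K. Xu and D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*, 2017.
- R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.
- Z. T. Wang and M. Ueda. Convergent and efficient deep Q network algorithm. *ICLR*, 2022.
- P. J. Werbos. Consistency of HDP applied to a simple reinforcement learning problem. *Neural Networks*, 1990.

## A Proofs

### A.1 Proofs Related to the Loss

For a context $x$ at round $t$, let $h=T-t+1$ and let $S(x)$ be the reward collected so far. Write $R$ for the total return, and set
$$U(x)=S(x)+(N-t+1)_+,\qquad G_x(v)=\mathbb E_\beta[(R-v)_+^2\mid x].$$
The function $U$ is nonincreasing along paths and bounds $R$ from above.

We work with predicted total returns $u(x,a)=S(x)+Q(x,a)$ and $u(x)=\Phi_x(u(x,\cdot))$. At a leaf, $u=R$. Thus $\delta_t=u(x_t,a_t)-u(x_{t+1})$.

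Let $y$ be a context or a context–action pair. Denote by $\mathcal L_y(u)$ the conditional expected sum of squared residuals below $y$. Let $\mathcal L_y^*$ be its minimum and $\mathcal E_y=\mathcal L_y-\mathcal L_y^*$ the excess. These quantities vanish at leaves. Different subtrees have disjoint variables, so
$$\mathcal E_x=\sum_a\beta(a\mid x)\mathcal E_{x,a},\qquad \mathcal E_{x,a}+e(x,a)=\mathbb E[\delta^2+\mathcal E_{x'}\mid x,a],\tag{3}$$
where $x'$ is the next context and $e(x,a)=\mathcal L^*_{x,a}-\mathbb E[\mathcal L^*_{x'}\mid x,a]$.

**Lemma A.1 (Raising).** Let $x$ be nonterminal, $\sigma$ deterministic, and $v\ge u(x)$. One can modify $u$ below $x$ so that $u(x)=v$, increasing $\mathcal L_x$ by at most $\omega_\sigma(x)(v-S(x)+ch)_+^2$.

*Proof.* Increase $u(x,\sigma(x))$ to a value $\ell$ at which the backup equals $v$. By continuity and (2), such an $\ell$ exists and lies in $[v,v+c]$. Recursively raise to $\ell$ each nonterminal child of this pair whose value is below $\ell$.

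A residual into a raised child becomes zero. A residual into a child of value at least $\ell$ does not grow in absolute value. Only residuals into leaves on $\sigma$-paths can grow, and those that grow end in $[0,v+ch-S(x)]$. ∎

**Lemma A.2 (Capping).** Let $x$ be nonterminal and $v<u(x)$. One can modify $u$ below $x$ so that $u(x)=v$, increasing $\mathcal L_x$ by at most $G_x(v)$. If $v\ge U(x)$, then $\mathcal L_x$ strictly decreases.

*Proof.* By continuity, choose $\ell\in[v,\max_au(x,a))$ with $\Phi_x(u(x,\cdot)\wedge\ell)=v$, and replace $u(x,\cdot)$ by $u(x,\cdot)\wedge\ell$. For each lowered pair, recursively cap at $\ell$ its nonterminal children of value above $\ell$.

Suppose a pair is lowered from $q$ to $\ell$ and has a child of old value $y$. Put
$$g=(q-\ell)-(y-\ell)_+.\tag{4}$$
Then $q-y=(\ell-y)_++g$ and $(\ell-y)_+\,g\ge0$. The squared residual therefore drops by at least $g^2$ at a nonterminal child, and by at least $g^2-(R-\ell)_+^2$ at a leaf. Every level $\ell$ in the recursion is at least $v$, which proves the bound.

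If $v\ge U(x)$, the negative terms vanish, and $g>0$ at a deepest lowered pair. ∎

**Consequences.** By Lemma A.2, any minimizer $w$ of $\mathcal L_x$ has $w(x)\le U(x)$. Also $w(x_{t+1})\le\max\{w(x_t,a_t),U(x_{t+1})\}$ on each edge, since otherwise capping the child at this maximum reduces the loss. For the max backup, all values of a minimizer of $\mathcal L_x$ or $\mathcal L_{x,a}$ are thus at most $U(x)$. For any backup, (2) shows that a global minimizer satisfies
$$u(x_1)\le N,\qquad u(x_t)\le T+c(t-1),\qquad u(x_t,a)\le T+ct.\tag{5}$$

A global minimizer also satisfies, on every trajectory,
$$\delta_t\le\bar T\,b^{(T-t)/2}\qquad(t<T).\tag{6}$$
Indeed, if $\delta_t>0$, raise $x_{t+1}$ to $u(x_t,a_t)$ along a policy that plays only rare actions. Conditionally on $x_{t+1}$, this saves $\delta_t^2$ and costs at most $\bar T^2b^{T-t}$.

On a greedy path, $u(x_t,a_t)\ge u(x_t)$. Put $m=\lceil2\log_2(4\bar T)\rceil$. Summing (6) and using $b\le1/2$ gives
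$$u(x_{t+1})\ge u(x_1)-1\qquad\text{on greedy paths, for }t\le T-m.\tag{7}$$

**Lemma A.3 (Weighted Residuals).** Let $w$ minimize $\mathcal L_y$, where $y$ is at round $s$. Let $Z_t\ge0$ be functions of $(x_t,a_t)$ that are nonincreasing along paths. The residuals of $w$ satisfy
$$\sum_{t\ge s}\mathbb E_\beta[Z_t\delta_t^2\mid y]\le\sum_{t\ge s}\mathbb E_\beta[Z_te(x_t,a_t)\mid y].$$
Moreover, $e(x,a)\le(1+c)^2h^2b^{h-1}\mathbf 1\{h>k\}$.

*Proof.* Write $\mathcal E_t=\mathcal E_{x_t,a_t}(w)\ge0$ and $\mathcal E_{T+1}=0$. By (3), conditionally on $y$,
$$\mathbb E_\beta[Z_t(\mathcal E_t+e(x_t,a_t))]\ge\mathbb E_\beta[Z_t\delta_t^2]+\mathbb E_\beta[Z_{t+1}\mathcal E_{t+1}].$$
Sum over $t$ and use $\mathcal E_s=0$.

If $h\le k$, the return is already known, and the constant assignment $R$ has zero loss. Otherwise set $u(x,a)=U(x)$. For $h=1$ this costs at most $1$. For $h>1$, take a minimizer below each child and raise it to $U(x)$ along rare actions. Lemma A.1 gives the bound on $e$. ∎

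#### A.1.1 Proof of Proposition 3.2

Lemma A.3 with $Z_t=1$ gives
$$\min\mathcal L\le(1+c)^2\sum_{h\ge1}h^2b^{h-1}=(1+c)^2\frac{1+b}{(1-b)^3}\le12(1+c)^2 .$$
By (5), all values of a minimizer are at most $\bar T$. Raise its root to $\bar T+1$ along $\sigma$. Each pair on a $\sigma$-path then strictly exceeds its siblings. The cost is at most $\omega_\sigma(x_1)(\bar T+1+cT)^2\le4\bar T^2(1-b)^T$. ∎

### A.2 Proofs Related to Anti-Imitation

Let $B=2\tau\log(1+2K\tau T)$ for the softmax, and $B=0$ otherwise.

**Lemma A.4 (Overlap).** For any assignment $u$, greedy policy $\pi$ and nonterminal $x$,
$$\omega_\pi(x)\le8T\big[\mathcal E_x(u)+2G_x(u(x)-1-B)\big].$$
If $u$ is a global minimizer, then also
$$\omega_\pi(x)\le8T\big[\bar T^2b^h+3G_x(u(x)-1-B)\big].\tag{8}$$

*Proof.* Put $v=u(x)-1$ and $\xi=1/(2T)$. We lower $x$ to $v$ so that two properties hold:

- every new level is at least $v-B$;
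- whenever a context on a $\pi$-path drops by $d>0$, its greedy pair drops by at least $d-\xi$ and remains at least $v$.

For the max and log-sum-exp, use Lemma A.2. Monotonicity and translation equivariance give $\Phi(q)-\Phi(q\wedge\ell)\le\max_aq_a-\ell$, so both properties hold.

For the softmax, change the rule at contexts on $\pi$-paths. Let $q$ be the action values there and $v'\ge v$ the target. If $\max_aq_a\le v'+\xi$, use the usual rule. Otherwise replace each value other than that of $\pi$'s action by its minimum with $v-B$. Then set the value of $\pi$'s action to some $\ell\in[v',v'+\xi]$ that makes the backup equal to $v'$. Such an $\ell$ exists by continuity, because for every $\ell\ge v$ the new vector satisfies
$$0\le\ell-\Phi\le K\sup_{y\ge B}ye^{-y/\tau}\le K\tau e^{-B/(2\tau)}\le\xi .$$
As before, recursively lower the children of each lowered pair that exceed its new value. Under either rule, the greedy pair ends in $[v',v'+\xi]$, so both properties hold.

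Now follow a $\pi$-path from $x$ to a leaf. Let $d_j$ be the drop at its $j$th context, so $d_1=1$. Set $d_{h+1}=(R-\ell)_+$ if the last pair was lowered to $\ell$, and $d_{h+1}=0$ otherwise. Let $g_j$ be as in (4), with $g_j=0$ at unchanged pairs. Then $g_j\ge d_j-\xi-d_{j+1}$, so $\sum_jg_j\ge\frac12-(R-v)_+$. Cauchy–Schwarz gives
$$\sum_jg_j^2\ge\frac1T\Big(\frac18-(R-v)_+^2\Big).$$
These paths have total probability $\omega_\pi(x)$ under $\beta$. By the accounting in Lemma A.2, $\mathcal L_x$ decreases by at least $\omega_\pi(x)/(8T)-2G_x(v-B)$. The decrease cannot exceed $\mathcal E_x(u)$, which proves the first claim.

A global minimizer minimizes $\mathcal L_x$ among assignments with the same value at $x$. Take an unconstrained minimizer of $\mathcal L_x$ and move it to that value, either by raising along rare actions or by capping. With (5), this gives $\mathcal E_x(u)\le\bar T^2b^h+G_x(u(x))$, and (8) follows. ∎

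Let $I$ count the common actions played from $x$ onward. Jensen's inequality gives
$$\omega_\pi(x)\ge b^h(1+\eta)^{\mathbb E_\pi[I\mid x]}.\tag{9}$$

**Lemma A.5 (Optimism).** Under Assumption 3.1, let $y=x$ or $y=(x,a)$. Every minimizer $w$ of $\mathcal L_y$ satisfies $w(y)\ge U(x)-\varepsilon_k$, where
$$\varepsilon_k^2=\frac{(1+c)^2}{\kappa(1-\kappa)}\sum_{h>k}h^2(b/\kappa)^{h-1}.$$

*Proof.* Let $y$ be at round $s$, and define
$$\lambda_t=\kappa\,\frac{\nu(a_t\mid x_t)}{\beta(a_t\mid x_t)}\,\frac{\mathbf 1\{r_t=1\}}{\mathbb P(r_t=1\mid x_t,a_t)} .$$
Omit the reward factor in quiet rounds. If $y$ is a pair, omit the action factor at $t=s$. Then $0\le\lambda_t\le1$, and $\lambda_t$ has conditional mean $\kappa$.

The factors $\lambda_t/\kappa$ define a tilted law, with expectation $\tilde{\mathbb E}$. Under it, free actions follow $\nu$ and $R=U(x)$. The first inequality in (2) yields
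$$U(x)-w(y)\le\sum_{t\ge s}\tilde{\mathbb E}|\delta_t|.$$

Take $Z_t=\prod_{s\le j<t}\lambda_j$. Conditionally on $y$, we have $\mathbb E_\beta Z_t=\kappa^{t-s}$ and $\mathbb E_\beta[Z_t\delta_t^2]\ge\kappa^{t+1-s}\tilde{\mathbb E}\delta_t^2$. Lemma A.3 gives
$$\sum_{t\ge s}\kappa^{t-T}\tilde{\mathbb E}\delta_t^2\le\frac{(1+c)^2}{\kappa}\sum_{h>k}h^2(b/\kappa)^{h-1}.$$
Apply Cauchy–Schwarz with $\sum_t\kappa^{T-t}\le1/(1-\kappa)$. ∎

#### A.2.1 Proof of Proposition 3.3

The value bound follows from (5) and Lemma A.5, since $\varepsilon_k\le\varepsilon_0$.

Run $\pi$. Let $\rho$ be the first paying round at which $\sum_{t\le\rho}(1-r_t)\ge\varepsilon_0+B+2$, or $\rho=N$ if there is none. Optional stopping gives $(1-\bar p)\mathbb E\rho\le\varepsilon_0+B+3$.

If $\rho>N-m$, at most $m+k$ rounds remain. Otherwise the threshold has been crossed. At $x=x_{\rho+1}$, inequality (7) then gives
$$u(x)-1-B\ge N-\varepsilon_0-2-B\ge U(x).$$
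The term $G_x$ in (8) vanishes. Combining (8) and (9),
$$\mathsf{Com}(\pi)\le\frac{\varepsilon_0+B+3}{1-\bar p}+m+k+\frac{\log(8T\bar T^2)}{\log(1+\eta)} .$$
This proves the bound, since $1/\log(1+\eta)\le1+1/\eta$. For the max backup, $b$ enters only through $\varepsilon_0$. This is increasing in $b$, and it is finite at $b=1/K$ when $p>1/K$. ∎

#### A.2.2 Proof of Proposition 3.4

**Step 1 (Comparison with the means).** The claim $z>\mu_a$ is immediate if $z=1$. Otherwise $z>\bar s$ and $\mathrm{kl}(z,\bar s)=\log(1/b)$. Almost surely $\bar s\ge b\mu_a$. So if $\mu_a>\bar s$, then
$$\mathrm{kl}(\mu_a,\bar s)\le\mu_a\log(\mu_a/\bar s)<\log(1/b),$$
and $\mu_a<z$.

**Step 2 (Upper bound on the value).** Given $\mu$, the logged rewards are independent Bernoulli variables of mean $\langle\beta,\mu\rangle\le\bar s$. Each posterior is absolutely continuous with respect to $\Lambda$. Chernoff's bound therefore gives, at every context,
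$$G_x(S(x)+yh)\le T^2e^{-h\,\mathrm{kl}(y,\bar s)}\qquad(\bar s\le y<1).$$
The left side vanishes at $y=1$. In particular,
$$G_x(S(x)+zh)\le T^2b^h.\tag{10}$$

At the root, Lemma A.4 gives $b^T\le16T\,G_{x_1}(u(x_1)-1)$. For fixed $y\in(z,1)$, this excludes $u(x_1)-1\ge yT$ when $T$ is large. Together with (5), we obtain $\limsup u(x_1)/T\le z$.

**Step 3 (Lower bound on the value).** Fix $y\in(0,z)$. By Cramér's theorem,
$$\mathbb P(\mathrm{Bin}(n,\bar s)\ge yn)^{1/n}\longrightarrow e^{-\mathrm{kl}(y\vee\bar s,\bar s)}>b.$$
Fix $n$ and $\theta\in(b,1)$ such that $f(s)=\mathbb P(\mathrm{Bin}(n,s)\ge yn)$ satisfies $f(\bar s)>\theta^n$.

Divide time into blocks of length $n$. Let $Z_t$ indicate that every block completed before round $t$ contains at least $yn$ successes. Then
$$\mathbb E_\beta Z_t=F_{\lfloor(t-1)/n\rfloor},\qquad F_j=\mathbb E_\Lambda f(\langle\beta,\mu\rangle)^j .$$
Ratios of successive moments of a bounded positive variable converge to its essential supremum, so $F_{j+1}/F_j\to f(\bar s)$. The positive sequence $F_j\theta^{-nj}$ is thus eventually increasing. Hence $\mathbb E_\beta Z_t\le C\theta^{-(T-t)}\mathbb E_\beta Z_T$, with $C$ independent of $t$ and $T$.

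Lemma A.3 now gives
$$\mathbb E_\beta\Big[Z_T\sum_t\delta_t^2\Big]\le C\sum_{h\ge1}h^2(b/\theta)^{h-1}\,\mathbb E_\beta Z_T=C'\,\mathbb E_\beta Z_T .$$
Some trajectory with $Z_T=1$ therefore has $\sum_t\delta_t^2\le C'$. Since $u(x_t,a_t)\le u(x_t)$, on this trajectory
$$y(T-n)\le R\le u(x_1)+\sum_t|\delta_t|\le u(x_1)+\sqrt{C'T}.$$
Thus $u(x_1)/T\to z$, uniformly over minimizers.

**Step 4 (The policy).** Fix $\epsilon\in(0,1)$, and let $t=\lfloor\epsilon T\rfloor$ and $x=x_{t+1}$. Under $\pi$, inequality (7) gives $u(x)-1\ge zT-o(T)$.

Given $\mu$, the sum $S(x)$ is stochastically dominated by $\mathrm{Bin}(t,\max_a\mu_a)$. By Step 1, the law of large numbers and dominated convergence,
$$\mathbb P_\pi\big(u(x)-1\ge S(x)+z(T-t)\big)\to1.$$
On this event, (8) and (10) give $\omega_\pi(x)\le32T^3b^h$. By (9), only $O(\log T)$ common actions follow in expectation. Hence $\mathsf{Com}(\pi)\le\epsilon T+o(T)$, and $\epsilon$ was arbitrary. ∎

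### A.3 Proofs Related to Uniform Data

Here the backup is the max and $b=1/K$. We use the following *shift*. Adding $d\ge0$ to all pairs on the paths of a greedy policy keeps that policy greedy and changes only the final residuals on those paths. For a minimizer, each such residual is at most $T$, so its square grows by at most $2Td+d^2$.

#### A.3.1 Proof of Proposition 3.5

Put $\zeta=T^2K^{-k}+6T\varepsilon_k$. Since $\varepsilon_k$ decays exponentially, we can choose $C_0$ so that
$$T\zeta\le1/T,\qquad \varepsilon_k+4T2^{-k/2}\le1/2 .$$
Let $W(x)$ be the Bayes-optimal expected total return given $x$. For a context with $h=n+k$ rounds left, where $n\ge0$, and for $v\in[U(x),T]$, define
$$H_x(v)=\min_u\{(v-u(x))^2+\mathcal E_x(u)\},\qquad \alpha_n=\Big(\sum_{j=n}^{n+k}K^j\Big)^{-1},$$
$$\phi_x(v)=(v-W(x))^2-(U(x)-W(x))^2 .$$

**Step 1 (Lower bound).** We claim that any $u$ with greedy policy $\pi$ satisfies
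$$(v-u(x))^2+\mathcal E_x(u)\ge\alpha_n\Big[\phi_x(v)+2(v-U(x))\big(W(x)-\mathbb E_\pi[R\mid x]\big)-T^2K^{-k}\Big].\tag{11}$$

Let $O_\pi$ be the sum of the minima $\mathcal L^*_{x'',a}$ over first departures $(x'',a)$ from $\pi$, weighted by their logging probabilities given $x$. On a $\pi$-path, list the residuals as $\Delta_0=v-u(x),\Delta_1,\dots,\Delta_h$. They sum to $v-R$. By Cauchy–Schwarz,
$$(v-u(x))^2+\mathcal L_x(u)\ge O_\pi+\mathbb E_\pi\Big[\sum_{j=0}^hK^{-j}\Delta_j^2\,\Big|\,x\Big]\ge O_\pi+\alpha_n(1-K^{-k})\,\mathbb E_\pi[(v-R)^2\mid x].$$

Next build a competitor with incoming level $U(x)$. Use minimizers at all first departures. On $\pi$-paths, set $\Delta_j=0$ for $j<n$ and $\Delta_j=\alpha_nK^j(U(x)-R)$ for $j\ge n$. This is possible because $R$ is known after the last paying round. At each context $x''$ on these paths, the chosen value is at least $U(x'')$, so it is the maximum action value. Therefore
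$$\mathcal L_x^*\le O_\pi+\alpha_n\mathbb E_\pi[(U(x)-R)^2\mid x].$$
Subtracting proves (11).

**Step 2 (Upper bound).** We show by induction that
$$H_x(v)\le\alpha_n[\phi_x(v)+n\zeta].\tag{12}$$
For $n=0$, we have $U(x)=W(x)=R$. The preceding construction with incoming level $v$ costs $\alpha_0(v-R)^2$, as required.

For $n\ge1$, let $a$ be Bayes-optimal at $x$. Give this pair the value $v$, use minimizers at the other actions, and attain $H_{x'}(v)$ at each child $x'$ of $(x,a)$. By (3),
$$KH_x(v)\le\mathbb EH_{x'}(v)-e(x,a).$$

Let $w$ minimize $\mathcal L_{x,a}$. By Lemma A.5, $d=U(x)-w(x,a)$ lies in $[0,\varepsilon_k]$. Shift this pair and the greedy paths below it by $d$. These paths have conditional probability $K^{-(h-1)}\le2\alpha_{n-1}$, so the resulting excess is at most $6T\varepsilon_k\alpha_{n-1}$. By (3),
$$e(x,a)\ge\mathbb EH_{x'}(U(x))-6T\varepsilon_k\alpha_{n-1}.$$

Apply (12) to $H_{x'}(v)$. Apply (11), without its nonnegative middle term, to $H_{x'}(U(x))$. This gives
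$$KH_x(v)\le\alpha_{n-1}\big[\mathbb E\phi_{x'}(v)-\mathbb E\phi_{x'}(U(x))+n\zeta\big].$$
Since $\mathbb EW(x')=W(x)$, the difference of expectations equals $\phi_x(v)$. As $\alpha_{n-1}=K\alpha_n$, (12) follows.

**Step 3 (After the first failure).** Run a greedy policy $\pi$ of a global minimizer $u$. Suppose its first zero reward occurs at round $\rho\le N$. Put $x=x_{\rho+1}$ and $v=u(x_\rho,a_\rho)$. Then $U(x)=N-1$ and $v\le N$. By Lemma A.5 and (6),
$$v\ge N-\varepsilon_k-4T2^{-k/2}\ge N-\tfrac12 .$$
The restriction of $u$ below $x$ attains $H_x(v)$. Comparing (11) and (12) yields
$$W(x)-\mathbb E_\pi[R\mid x]\le(n+1)\zeta\le1/T.$$

**Step 4 (The total return).** Let $J(\mu)$ be the expected return on task $\mu$ of a Bayes-optimal policy. At $x$, one may discard the history and restart that policy. Losing its last $\rho$ paying rounds costs at most $\rho$, and $\rho-1$ rewards have already been collected. Hence $W(x)\ge\mathbb E[J(\mu)\mid x]-1$.

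If no paying round fails, then $R=N\ge J(\mu)$. Averaging the two cases gives $\mathbb E_\pi R\ge\mathbb EJ(\mu)-1-1/T$. ∎

#### A.3.2 Proof of Proposition 3.6

For the max backup, (2) holds with any distribution $\nu$. Take $\nu$ uniform on the three Bernoulli arms and $\kappa=3/8>b$. In the proof of Lemma A.5, set $\lambda_t=0$ on the safe arm. The other factors are at most $1$, so that proof applies to contexts. Every minimizer $w$ of $\mathcal L_x$ thus satisfies $w(x)\ge U(x)-C$ for an absolute constant $C$.

Shifting the children's minimizers to the common level $U(x)$ shows that $e(x,a)\le C'T4^{-(h-1)}$. For $h=1$ this follows directly from $e\le1$. For the safe arm, $e(x,a)=0$, because it has only one child.

Apply Lemma A.3 with $Z_t$ indicating agreement with $\pi$ through round $t$. If $I'$ counts the pulls of Bernoulli arms, then
$$\sum_t4^{-t}\,\mathbb E_\pi\delta_t^2\le C'T4^{-T}\,\mathbb E_\pi I'.$$
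On greedy paths, $\sum_t\delta_t=u(x_1)-R$, whose mean is at least $T/4-C$. By Cauchy–Schwarz and Jensen's inequality, the left side is at least $\frac12\,4^{-T}(T/4-C)_+^2$. Hence $\mathbb E_\pi I'=\Omega(T)$, and the regret is $\mathbb E_\pi I'/4$. ∎
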